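\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\begin{document}

\title{An Elementary Convergence Proof of Cyclic Coordinate Descent for $l_q$ Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclic coordinate descent (CCD) is a standard solver for $l_q$ ($0<q<1$) regularized least squares. A theorem of Zeng, Peng, Lin and Xu asserts that its whole sequence of iterates converges to a stationary point whenever the stepsize is below an explicit constant. The existing proofs rest on the Kurdyka--{\L}ojasiewicz inequality. In this paper, we give a short proof of the same theorem that uses no such inequality. We show that the problem has only countably many stationary points, for every matrix and every real $q\in(0,1)$, so that the iterates cannot drift among them. Beyond linear algebra and calculus, we need only the identity, implicit function and open mapping theorems for holomorphic functions. The method also gives convergence under any updating order that selects each coordinate infinitely often.
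\end{abstract}

\section{Introduction}

Many tasks in signal processing and statistics ask for a sparse vector $x\in\mathbf{R}^N$ that explains noisy observations $y=Ax+\epsilon$, with $A\in\mathbf{R}^{m\times N}$ given. A popular model for them is the $l_q$ regularization problem
\begin{equation}
\min_{x\in\mathbf{R}^N}\Big\{T_\lambda(x)=\frac12\|Ax-y\|_2^2+\lambda\sum_{i=1}^N|x_i|^q\Big\},
\label{lq}
\end{equation}
where $0<q<1$ and $\lambda>0$. Marjanovic and Solo \cite{MS} studied cyclic descent for (\ref{lq}) when the columns $A_i$ of $A$ have unit norm. Zeng, Peng, Lin and Xu \cite{ZPLX} allowed a general $A$ and added a stepsize $\mu$. According to their main theorem \cite[Theorem 5]{ZPLX}, the resulting cyclic coordinate descent (CCD) algorithm converges to a stationary point from any initial point if
\[
0<\mu<L_{\max}^{-1},\qquad L_{\max}=\max_i\|A_i\|_2^2 .
\]
It is easy to see that all limit points are stationary. The difficulty is to show that there is only one limit point, and two classes of arguments have been used for questions of this kind.

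The first class relies on the Kurdyka--{\L}ojasiewicz (KL) inequality \cite{ABS}. It contains the proof in \cite{ZPLX}, its shortened form in \cite{ZPL}, and the general analyses of block methods in \cite{BST}, \cite{XY}. Recent work on power penalties \cite{BLY} and on randomized block methods \cite{Rand} belongs to it as well. To our knowledge, the shortest existing route to the theorem is to specialize the argument of \cite{BST} or \cite{XY}. After the easy facts on descent and limit points, that route takes three more steps. One bounds a subgradient by the movement during a sweep, invokes the KL inequality for $T_\lambda$, and deduces that the trajectory has finite length. The second step is deep and is imported, either from {\L}ojasiewicz's theorem on analytic functions or from the theory of o-minimal structures.

The second class goes back to Ostrowski \cite{Ost}. A bounded sequence with vanishing steps either converges or has a continuum of limit points, so it suffices to exclude a continuum of stationary points. Woodworth and Chartrand \cite{WC} followed this plan for iterative $p$-shrinkage, which has a different penalty. For the $l_q$ penalty, the closest work is that of Bredies, Lorenz and Reiterer \cite{BLR}. Using algebraic geometry, they obtained convergence of iterative thresholding for rational $q$ under technical assumptions (see the accounts in \cite{ZPL}, \cite{HLMY}). Hu, Li, Meng and Yang \cite{HLMY} showed that (\ref{lq}) has finitely many local minimizers, each isolated among the critical points. However, a limit point of CCD need not be a local minimizer, and the theorem of \cite{ZPLX} restricts neither $A$ nor $q\in(0,1)$.

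In this paper, we carry out Ostrowski's plan with no extra assumption. We write the nonzero coordinates of a stationary point as $\pm e^{w_i}$ and let the $w_i$ be complex. One projection identity shows that the real parts of all complex solutions are bounded below, and this forces the solution set to be countable. To our knowledge, this fact about (\ref{lq}) is new. Its proof, which we give in full, replaces all three steps of the KL route.

Two ingredients are borrowed. Covering a zero set by the smooth zero sets of partial derivatives is a standard device; see Mityagin \cite{Mit}. Our Lemma \ref{L:half} is a variant of the classical fact that compact analytic subsets of $\mathbf{C}^K$ are finite \cite[Section 14.3]{Rud}. We also mention that finiteness of critical sets was recently proved, by other methods, for Gaussian mixtures \cite{Wang}, \cite{Oku} and for point charges of one sign \cite{EP}.

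Section II fixes the problem and the algorithm. Section III proves the convergence theorem in Subsections A--C and extends it in Subsection D. Section IV concludes.

{\bf Notations:} For an index set $I$ with complement $I^c$, we write $A_I$ and $x_I$ for the corresponding columns of $A$ and entries of $x$. The transpose, without conjugation, is $M^T$, the Moore--Penrose inverse is $M^\dagger$, and $\mathrm{Id}$ is the identity matrix. The exponential $e^w$ of a vector is taken entrywise. Finite sets count as countable.

\section{The Cyclic Coordinate Descent Algorithm}

This section recalls the stationary points of (\ref{lq}) and then the algorithm, both as defined in \cite{ZPLX}.

\subsection{$l_q$ Regularization Problem}

Fix $\mu>0$. Let $g_i(x)=A_i^T(Ax-y)$ and
\[
Q_i(v;x)=g_i(x)(v-x_i)+\frac{(v-x_i)^2}{2\mu}+\lambda|v|^q .
\]
This function is jointly continuous in $(v,x)\in\mathbf{R}\times\mathbf{R}^N$. By completing the square, its minimizers in $v$ form the nonempty set $prox(x_i-\mu g_i(x))$, where
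\[
prox(z)=\arg\min_{v\in\mathbf{R}}\Big\{\frac{(z-v)^2}{2}+\lambda\mu|v|^q\Big\}.
\]
The fixed point set of the thresholding iteration is therefore
\[
\mathcal{F}_q=\{x:\ Q_i(x_i;x)\le Q_i(v;x)\ \text{for all } i \text{ and } v\}.
\]
The following conditions are due to \cite{MS}. We include the short verification.

\begin{lemma}\label{L:opt}
Let $\eta=(2\lambda\mu(1-q))^{\frac1{2-q}}$ and $\tau=\frac{2-q}{2-2q}\eta$. Every $x\in\mathcal{F}_q$ satisfies, for each $i$,
\begin{enumerate}
\item[(a)] $|x_i|\ge\eta$ if $x_i\ne0$;
\item[(b)] $g_i(x)+\lambda q\,sgn(x_i)|x_i|^{q-1}=0$ if $x_i\ne0$;
\item[(c)] $|g_i(x)|\le\tau/\mu$ if $x_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_i\neq0$, the derivative of $Q_i(\cdot\,;x)$ vanishes at $x_i$, which is (b). Comparing with $v=0$ and using (b) gives $\lambda|x_i|^q\le\lambda q|x_i|^q+x_i^2/(2\mu)$, which is (a). If $x_i=0$, comparing with $v=\pm\eta$ gives $|g_i(x)|\le\eta/(2\mu)+\lambda\eta^{q-1}=\tau/\mu$.
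\end{proof}

As in \cite{ZPLX}, a point satisfying (a)--(c) is a {\bf stationary point}. A point satisfying (b) for each $i$ will be called a {\bf critical point}. The latter notion does not involve $\mu$.

\subsection{The CCD Algorithm}

Starting from any $x^0\in\mathbf{R}^N$, iteration $n$ selects the index $i=i_n=(n \bmod N)+1$ and sets
\begin{equation}
x_i^{n+1}\in\arg\min_{v\in\mathbf{R}}Q_i(v;x^n),\qquad x_j^{n+1}=x_j^n\ \ (j\ne i).
\label{ccd}
\end{equation}

\begin{remark}
When the minimizer in (\ref{ccd}) is not unique, \cite{ZPLX} prescribes a particular choice. We allow any choice.
\end{remark}

\section{Convergence Analysis}

We begin with two standard properties of the iterates. We then count the critical points, and convergence follows at once. Throughout, $\{x^n\}$ is generated by (\ref{ccd}) with $0<\mu<L_{\max}^{-1}$.

\subsection{Two Basic Properties of the Iterates}

\begin{property}\label{P:descent}
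The sequence $\{x^n\}$ is bounded, and $\|x^{n+1}-x^n\|_2\to0$.
\end{property}

\begin{proof}
Let $i=i_n$ and $d=x_i^{n+1}-x_i^n$. Expanding the least squares term and using (\ref{ccd}),
\begin{align*}
&T_\lambda(x^{n+1})-T_\lambda(x^n)\\
&=Q_i(x_i^{n+1};x^n)-Q_i(x_i^n;x^n)-\tfrac12\big(\tfrac1\mu-\|A_i\|_2^2\big)d^2\\
&\le-\tfrac12\big(\tfrac1\mu-L_{\max}\big)\|x^{n+1}-x^n\|_2^2 .
\end{align*}
Since $T_\lambda\ge0$, the squared steps are summable. Moreover, $\lambda\sum_j|x_j^n|^q\le T_\lambda(x^n)\le T_\lambda(x^0)$ for all $n$.
\end{proof}

\begin{property}\label{P:limit}
Every limit point of $\{x^n\}$ lies in $\mathcal{F}_q$.
\end{property}

\begin{proof}
Let $x^{n_k}\to x^*$, and fix $i$ and $v$. Coordinate $i$ is selected at some iteration $l_k\in[n_k,n_k+N)$. By Property \ref{P:descent}, both $x^{l_k}$ and $x^{l_k+1}$ tend to $x^*$. Passing to the limit in $Q_i(x_i^{l_k+1};x^{l_k})\le Q_i(v;x^{l_k})$ gives $Q_i(x_i^*;x^*)\le Q_i(v;x^*)$.
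\end{proof}

\subsection{Countability of the Critical Points}

This subsection does not involve the algorithm. Call a subset of $\mathbf{C}$ \emph{nearly open} if it is the union of an open set and a countable set. A countable union of nearly open sets is nearly open.

\begin{lemma}\label{L:open}
Let $\Omega\subseteq\mathbf{C}^d$ be open, let $F:\Omega\to\mathbf{C}^k$ and $f:\Omega\to\mathbf{C}$ be holomorphic, and let $V=F^{-1}(0)$. Then $f(V)$ is nearly open.
\end{lemma}

\begin{proof}
We use induction on $d$. The case $d=0$ is trivial, as $\mathbf{C}^0$ is a point. Since $\Omega$ has countably many components, we may assume it is connected. If $F\equiv0$, then $f(V)=f(\Omega)$ is open or a single point by the open mapping theorem.

Otherwise, some component $h$ of $F$ is not identically zero. By the identity theorem, $h$ vanishes to a finite order $s\ge1$ at any given point of $V$. For a suitable multi-index $\alpha$ with $|\alpha|=s-1$, that point lies in
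\[
M_\alpha=\{w\in\Omega:\ \partial^\alpha h(w)=0,\ \nabla\partial^\alpha h(w)\ne0\}.
\]
By the implicit function theorem, each $M_\alpha$ is locally the graph of a holomorphic function of $d-1$ variables, and countably many such graphs cover it. Hence $V$ is covered by the images of countably many holomorphic maps $\psi_j:D_j\to\Omega$, with $D_j\subseteq\mathbf{C}^{d-1}$ open. Thus
\[
f(V)=\bigcup_j\,(f\circ\psi_j)\big((F\circ\psi_j)^{-1}(0)\big),
\]
and each set in the union is nearly open by induction.
\end{proof}

\begin{lemma}\label{L:half}
Let $V$ be the zero set of a holomorphic map $\mathbf{C}^K\to\mathbf{C}^k$. If $\operatorname{Re}w_1,\dots,\operatorname{Re}w_K$ are bounded below on $V$, then $V$ is countable.
\end{lemma}

\begin{proof}
After a translation, $|w_i|\ge1$ on $V$ for all $i$. Let $p(w)=w_1\cdots w_K$, and let $f$ be any of the monomials $p,\,w_1p,\dots,w_Kp$. Then
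\[
|f(w)|\ge\max_i|w_i|\ge1\qquad(w\in V).
\]
So $E=f(V)$ omits $0$. It is also closed, because $V$ is closed and a sequence in $V$ along which $f$ converges is bounded.

By Lemma \ref{L:open}, $E=U\cup S$ with $U$ open and $S$ countable. If a ray from the origin meets $E$, its first point in $E$ cannot lie in $U$, so it lies in $S$. Hence only countably many rays meet $E$, which forces $U=\emptyset$. Thus $p$ and each $w_jp$ take countably many values on $V$, and so does their quotient $w_j$.
\end{proof}

We now check that the equations for a critical point, written in logarithmic coordinates, satisfy the hypothesis of Lemma \ref{L:half}.

\begin{theorem}\label{T:count}
For every $A\in\mathbf{R}^{m\times N}$, $y\in\mathbf{R}^m$, $\lambda>0$ and $q\in(0,1)$, problem (\ref{lq}) has only countably many critical points.
\end{theorem}

\begin{proof}
It suffices to count the critical points with a given support, of size $K\ge1$, and given signs $s_i=\pm1$ on it. Number the support $1,\dots,K$, and let $B$ be the real matrix with columns $B_i=s_iA_i$. Put $x_i=s_ie^{w_i}$ and $r(w)=Be^w-y$. Condition (b) becomes
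\begin{equation}
B_i^Tr(w)=-\lambda q\,e^{(q-1)w_i},\qquad i=1,\dots,K.
\label{crit}
\end{equation}
Both sides are entire functions of $w$. Let $V\subseteq\mathbf{C}^K$ be the set of all complex solutions.

Given $w\in V$, let $J=\{i:\operatorname{Re}w_i\ge0\}$. The real matrix $P_J=(B_J^T)^\dagger B_J^T$ is the orthogonal projector onto the column space of $B_J$, so $(\mathrm{Id}-P_J)B_J=0$. Splitting $r=P_Jr+(\mathrm{Id}-P_J)r$ and using (\ref{crit}) in the first term, we get
\begin{align}
r(w)={}&-\lambda q\,(B_J^T)^\dagger e^{(q-1)w_J}\nonumber\\
&+(\mathrm{Id}-P_J)\big(B_{J^c}e^{w_{J^c}}-y\big),
\label{key}
\end{align}
where matrix products over an empty index set are zero. Since $q<1$, every exponential on the right of (\ref{key}) has modulus at most $1$. There are finitely many sets $J$, so $r$ is bounded on $V$.

Taking moduli in (\ref{crit}), we see that $e^{(q-1)\operatorname{Re}w_i}$ is bounded on $V$ for every $i$. That is, $\operatorname{Re}w_i$ is bounded below. By Lemma \ref{L:half}, $V$ is countable, and so is its subset of real points.
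\end{proof}

\subsection{Convergence to a Stationary Point}

We can now prove the main theorem of \cite{ZPLX}. The assumption $T_\lambda(x^0)<+\infty$ made there holds for every $x^0\in\mathbf{R}^N$.

\begin{theorem}\label{T:main}
If $0<\mu<L_{\max}^{-1}$, then for every initial point the CCD sequence $\{x^n\}$ converges. Its limit belongs to $\mathcal{F}_q$ and is a stationary point.
\end{theorem}

\begin{proof}
By Property \ref{P:descent}, there is a limit point $x^*$. Let $t_n=\|x^n-x^*\|_2$ and $\rho=\limsup t_n$. We have $\liminf t_n=0$ and $t_{n+1}-t_n\to0$. So $\{t_n\}$ crosses each level $t\in(0,\rho)$ infinitely often with vanishing steps, and by boundedness $\{x^n\}$ has a limit point at distance exactly $t$ from $x^*$.

All limit points are critical by Property \ref{P:limit} and Lemma \ref{L:opt}, so by Theorem \ref{T:count} there are only countably many. Hence $\rho=0$, that is, $x^n\to x^*$. Finally, $x^*\in\mathcal{F}_q$ by Property \ref{P:limit}, and $x^*$ is stationary by Lemma \ref{L:opt}.
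\end{proof}

\subsection{Convergence under an Arbitrary Updating Order}

The proof of the main theorem is complete, and this subsection is a supplement. Because we never estimated a subgradient by the movement during a sweep, the sweeps can be dropped altogether.

\begin{theorem}\label{T:free}
Theorem \ref{T:main} remains true if the indices $i_n$ in (\ref{ccd}) form any sequence in which each of $1,\dots,N$ occurs infinitely often.
\end{theorem}

\begin{proof}
The cyclic order was used only for Property \ref{P:limit}, so we prove that property again. Let $J(x)$ be the set of indices $i$ for which $x_i$ does not minimize $Q_i(\cdot\,;x)$. Choose a limit point $x^*$ for which $J=J(x^*)$ has the most elements, and suppose $J\neq\emptyset$.

For $i\in J$, pick $v_i$ with $Q_i(v_i;x^*)<Q_i(x_i^*;x^*)$. By continuity, there is $\delta>0$ such that $Q_i(v_i;x)<Q_i(v;x)$ whenever $i\in J$, $\|x-x^*\|_2\le\delta$ and $|v-x_i|\le\delta$. This has two consequences.
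\begin{enumerate}
\item[(i)] A limit point $x$ within distance $\delta$ of $x^*$ has $J(x)\supseteq J$, and hence $J(x)=J$.
\item[(ii)] For large $n$, $\|x^n-x^*\|_2\le\delta$ implies $i_n\notin J$, since the steps are eventually shorter than $\delta$.
\end{enumerate}

Let $x^{n_k}\to x^*$ and $0<t<\delta$. Indices in $J$ are selected infinitely often, so by (ii) there is a first $l_k\ge n_k$ with $\|x^{l_k}-x^*\|_2>t$. For large $k$ we have $l_k>n_k$, and (ii) gives $x_J^{l_k}=x_J^{n_k}$. Also $\|x^{l_k}-x^*\|_2\to t$ by Property \ref{P:descent}. Thus $\{x^{l_k}\}$ has a limit point $\bar x$ with $\|\bar x-x^*\|_2=t$ and $\bar x_J=x_J^*$. In particular $J^c\ne\emptyset$.

By (i), $\bar x_i$ minimizes $Q_i(\cdot\,;\bar x)$ for all $i\in J^c$. Therefore $\bar x_{J^c}$ is a critical point of problem (\ref{lq}) with matrix $A_{J^c}$ and data $y-A_Jx_J^*$. Different values of $t$ give different critical points, which contradicts Theorem \ref{T:count}. Hence $J=\emptyset$, and all limit points lie in $\mathcal{F}_q$.
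\end{proof}

\section{Conclusion}

We have given a self-contained convergence proof of the CCD algorithm for $l_q$ regularization. Specifically,
\begin{enumerate}
\item[(i)] the problem has only countably many critical points, with no rank condition on $A$ and no rationality condition on $q$;
\item[(ii)] consequently, the algorithm converges to a stationary point for every $0<\mu<L_{\max}^{-1}$, with any tie-breaking rule and any order that selects each coordinate infinitely often.
\end{enumerate}

In comparison with \cite{ZPLX} and the other KL-based analyses, the proof needs no support identification, subdifferential calculus, relative error bound or finite-length estimate. Above all, it does not import the KL inequality. The identity (\ref{key}) and two short lemmas do that work instead. The KL approach retains the advantage of giving finite length of the trajectory and convergence rates. These are not part of the theorem considered here, and our argument does not provide them.

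\end{document}
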